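# Estimation of the larger of two ordered mean residual life functions: finite-sample dominance when it is decreasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that two mean residual life functions satisfy $M_1\le M_2$ and that independent uncensored samples are available. The usual restricted estimators replace the empirical estimators by the pooled one wherever their order is reversed. Hu, Kochar, Mukerjee and Samaniego (2002) observed in simulations that this lowers the mean squared error at every age, and left the observation unexplained. We prove that, if $M_2$ is decreasing, the restricted estimator of $M_2$ has mean squared error no larger than that of the empirical estimator, at every age and for all sample sizes. Nothing is assumed about the first population beyond $M_1\le M_2$, and the gain has an explicit lower bound. For a common continuous distribution with finite variance and monotone mean residual life, this dominance holds if and only if the mean residual life is decreasing. The corresponding result for $M_1$ is false under the ordering alone. It holds under likelihood ratio ordering if the first population has finite variance and a log-concave or decreasing density.

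*MSC:* primary 62G05; 62N05; 60E15

*Keywords:* Mean residual life; Order restricted inference; Mean squared error; Covariance inequality

## 1. Introduction

For a lifetime $X$ with survival function (s.f.) $S$ and finite mean, the mean residual life function (MRLF)
$$M(x)=E[X-x\mid X>x]$$
gives the life expectancy of a unit that has reached age $x$. We set $M(x)=0$ when $S(x)=0$. Throughout, "decreasing" and "increasing" are meant in the weak sense. A distribution with a decreasing MRLF is called DMRL. This is one of the standard notions of aging, and it includes every distribution with an increasing failure rate.

Suppose that the MRLFs of two populations are known to satisfy $M_1\le M_2$. The empirical MRLFs (Yang, 1978) need not respect this order. Ebrahimi (1993) and Hu et al. (2002) restore it by using the MRLF of the pooled sample at each age where a reversal occurs. Pooling introduces bias, so one must ask whether the resulting estimators, $M_1^*$ and $M_2^*$, are more accurate than the empirical ones. Hu et al. developed their asymptotic theory. They also found by simulation that each had the smaller mean squared error (MSE) at every age tried, even with samples of size 7 or 10, and they singled this out as a phenomenon in need of explanation.

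Finite-sample results of this kind are known under assumptions on the form of the densities. Lee (1981) proved that isotonic regression reduces the MSE of each of several ordered normal means, and Kelly (1989) and Hwang and Peddada (1994) strengthened and extended that theorem. Kaur and Singh (1991) treated two exponential means, and Garg and Misra (2022) treated bivariate location and scale models. The closest result we know is that of Hamura and Kubokawa (2022), who show that a truncated estimator of the smaller of two means dominates the direct estimator for distributions with log-concave or log-convex densities. For s.f.s under stochastic and uniform stochastic ordering there are comparisons of asymptotic MSE (El Barmi and Mukerjee, 2005; Arcones and Samaniego, 2000).

These results do not settle the question for MRLFs. The two distributions are unknown and may have quite different shapes. Moreover, however large the samples are, there are ages at which only one or two units survive, so a statement about all ages requires exact inequalities for the smallest samples.

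Our main result, Theorem 4.3, is that
$$M_1\le M_2,\quad M_2\text{ decreasing}\quad\Longrightarrow\quad \mathrm{MSE}(M_2^*(x))\le \mathrm{MSE}(\hat M_2(x))$$
for every age $x$ and all sample sizes, where $\hat M_2$ is the empirical estimator. The first population need not be DMRL, have a density, or be stochastically smaller than the second. We also bound the gain from below by a weighted mean square of the correction $M_2^*(x)-\hat M_2(x)$. The weight tends to 1 as the number of survivors in the first sample grows, and this limit cannot be improved.

The phenomenon does depend on aging. With a common exponential distribution and one observation in the first sample, the two MSEs are equal at every age. For the increasing MRLF in the simulations of Hu et al., the inequality is reversed at large ages. Over all ordered pairs, no estimator of $M_2(0)$ for positive lifetimes improves uniformly on the empirical one.

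In Section 2 we define the estimators and express the difference of the MSEs in terms of a covariance. In Section 3 we prove covariance inequalities for DMRL distributions. In Section 4 we prove the dominance theorems for $M_2^*$ and, under different assumptions, for $M_1^*$. In Section 5 we show what fails without the assumptions. Section 6 contains concluding remarks.

## 2. The estimators

Let $X$ and $Y$ be lifetimes with finite means, s.f.s $S_1$ and $S_2$, and MRLFs $M_1$ and $M_2$. We observe independent random samples of sizes $n_1$ and $n_2$. Fix an age $x\ge0$, and let $L_i$ be the number of observations in sample $i$ that exceed $x$. The empirical estimator $\hat M_i(x)$ is the average residual life of these survivors, and is 0 if $L_i=0$. Let $\hat M(x)$ be the same quantity for the pooled sample. The restricted estimators are
$$M_1^*(x)=\hat M_1(x)\wedge\hat M(x),\qquad M_2^*(x)=\hat M_2(x)\vee\hat M(x).\tag{2.1}$$
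We study the gains
$$\Delta_i(x)=E[\hat M_i(x)-M_i(x)]^2-E[M_i^*(x)-M_i(x)]^2,\qquad i=1,2.$$

### 2.1. The ordering on the real line

We will center and reflect lifetimes, so we define the MRLF $M_U(t)$ for every integrable random variable $U$ and every real $t$. Put
$$\psi_U(t)=t+M_U(t),\qquad G_U(t)=E(U-t)_+ .$$
The function $\psi_U$ is increasing, and $\psi_U(-\infty)=EU$. Write $U\preceq V$ if $M_U\le M_V$ everywhere. We use the following standard facts (see Shaked and Shanthikumar, 2007, Section 2.A), which follow from the relation $(\log G_U)'=-1/M_U$ and the monotonicity of $\psi_U$.

(a) If $U\preceq V$, then $G_U/G_V$ decreases on $\{G_V>0\}$ from the limit 1 at $-\infty$. Hence $EU\le EV$, and $\operatorname{Var}U\le\operatorname{Var}V$ if the means are equal.

(b) $V$ is DMRL if and only if $G_V$ is log-concave. In that case $\psi_V$ is continuous, and $V$ has no atom except possibly at the right endpoint of its support.

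(c) If $V$ is DMRL and $U\preceq V$, then $U-d\preceq V$ for every $d\ge0$.

We also need the identity
$$E(U-t)_+^2=2\int_t^\infty M_U(s)P(U>s)\,ds.\tag{2.2}$$
It shows, in particular, that a DMRL lifetime has finite variance.

### 2.2. The conditional gain

Given $L_1=m$ and $L_2=n$, the residual lives of the survivors form independent samples from the two residual life distributions at age $x$. Suppose that $m,n\ge1$ and that the residual life of $Y$ has variance $\sigma^2\in(0,\infty)$. Subtract $M_2(x)$ from every residual life and divide by $\sigma$. This gives samples $U_1,\dots,U_m$ and $V_1,\dots,V_n$, distributed as $U$ and $V$, say, where $V$ is *standardized*, that is, $EV=0$ and $EV^2=1$. If $M_1\le M_2$ on $[x,\infty)$, then $U\preceq V$. If $M_2$ is decreasing on $[x,\infty)$, then $V$ is DMRL.

Let $Z$ and $W$ be the averages of the $U_i$ and of the $V_j$, and put
$$w=\frac m{m+n},\qquad h=\frac1m+\frac1n,\qquad q=E(Z-W)_+^2,\qquad \beta=-nE[W(Z-W)_+].$$
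The errors of $\hat M_2(x)$ and $M_2^*(x)$ are $\sigma W$ and $\sigma[W+w(Z-W)_+]$. Thus the conditional mean square of the correction is $\sigma^2w^2q$. Since $nwh=1$, the conditional gain is
$$\sigma^2w^2(2h\beta-q).\tag{2.3}$$
The problem is therefore to bound $q$ by a multiple of $\beta$.

## 3. Covariance inequalities

Let $\xi$ denote a standard exponential variable and $\Gamma_n$ a sum of $n$ independent copies of it. Integration by parts gives the gamma form of Stein's identity (Hudson, 1978),
$$E[(\Gamma_n-n)k(\Gamma_n)]=E[\Gamma_nk'(\Gamma_n)].\tag{3.1}$$
We show that, for functions of the form $k(u)=(u-t)_+$, it persists as an inequality for DMRL distributions and for distributions below them with the same mean.

### 3.1. A single observation

**Lemma 3.1.** *Let $V$ be standardized and DMRL, with s.f. $S$, and let $\Lambda=-\log S$.*

(i) *If $S(t)>0$, then $E[V(V-t)_+]\le S(t)[1+\Lambda(t)]$.*

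(ii) *If $U\preceq V$ and $EU=0$, then $E[U(U-t)_+]\le E[(1+U)I(U>t)]$ for every $t$.*

**Proof.** Write $M=M_V$, $\psi=\psi_V$ and $v(t)=\operatorname{Var}[V\mid V>t]$. On $\{S>0\}$ the function $\Lambda$ is continuous, and differentiation of the conditional moments gives the familiar relations (cf. Hall and Wellner, 1981; Gupta, 1987)
$$\psi(t)=\int_{-\infty}^tM\,d\Lambda,\qquad v(t)=1+\int_{-\infty}^t(v-M^2)\,d\Lambda.\tag{3.2}$$
Since $M$ is decreasing, (2.2) gives $v\le M^2$. Hence $v\le1$ by (3.2), and so also $v\le M$. Monotonicity of $M$ further gives $M(t)\psi(t)\le\int_{-\infty}^tM^2\,d\Lambda$. Therefore
$$E[V(V-t)\mid V>t]=v(t)+M(t)\psi(t)\le1+\int_{-\infty}^tv\,d\Lambda\le1+\min\{\Lambda(t),\psi(t)\}.\tag{3.3}$$
This proves (i).

For (ii) we may suppose that $P(U>t)>0$. Let $U'$ have the law of $U$ given $U>t$, and let $a=EU'=\psi_U(t)$. Then $0\le a\le\psi(t)$ and $\psi_{U'}=a\vee\psi_U$. We must show that
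$$\operatorname{Var}U'+(a-t)a\le1+a.$$
If $a=0$, then $U'\preceq V$ and the two means agree, so $\operatorname{Var}U'\le1$ by (a).

If $a>0$, choose $s\le t$ with $\psi(s)=a$, and let $V'$ have the law of $V$ given $V>s$. Then $\psi_{V'}=a\vee\psi$, so $U'\preceq V'$, and both variables have mean $a$. By (a) and (3.3),
$$\operatorname{Var}U'+(a-t)a\le v(s)+(a-s)a\le1+a.\qquad\square$$

### 3.2. Sums

Let $V$ be as in Lemma 3.1, and let $R$ be a sum of at most $m$ independent variables, each with mean zero and each $\preceq V$. Apply Lemma 3.1(ii) to each summand, conditionally on the others, and add. This gives $E[R(R-s)_+]\le E[(m+R)I(R>s)]$ for all $s$. Equivalently, for $Z=R/m$,
$$mE[Z(Z-t)_+]\le E[(1+Z)I(Z>t)]\quad\text{for all }t.\tag{3.4}$$
In particular, (3.4) holds with $(W,n)$ in place of $(Z,m)$.

The next lemma allows us to dispense with equality of the means. Call a random variable *basic* if it is either a sum $R$ of the kind just described or a nonpositive constant.

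**Lemma 3.2.** *Let $V$ be standardized and DMRL. Let $f,g\ge0$ be measurable functions such that $Ef(R)\le Eg(R)$ for every basic $R$. Then the same inequality holds for $R=U_1+\dots+U_m$ whenever the $U_i$ are independent and $U_i\preceq V$.*

**Proof.** We first show that the law of any $U\preceq V$ is a mixture of a law on $(-\infty,0]$ and the law of a variable $U'\preceq V$ with mean zero. There is nothing to prove if $U\le0$ a.s. Otherwise write $U=F_U^{-1}(\omega)$, where $\omega$ is uniform on $(0,1)$. The function $p\mapsto E[UI(\omega>p)]$ is continuous, nonpositive at 0, and positive near 1. It therefore has a zero $p\in[0,1)$, and $U<0$ on $\{\omega\le p\}$. Let $U'$ have the law of $U$ given $\omega>p$. Then $EU'=0$ and $\psi_{U'}=0\vee\psi_U\le\psi_V$, as required.

We now prove the inequality for all sums $U_1+\dots+U_j-d$ with $U_i\preceq V$ and $d\ge0$, by induction on $j\le m$. For $j=0$ the sum is basic. For $j\ge1$, absorb $d$ into $U_1$, using (c). Represent each summand as a mixture in the way just described. Condition on the components selected and on the values of the nonpositive components. If all $j$ components selected have mean zero, the sum is basic. Otherwise it consists of fewer than $j$ independent terms $\preceq V$ and a nonpositive constant, and the induction hypothesis applies. $\square$

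Our last lemma is a sharp comparison with the gamma distribution. In the terminology of Goldstein and Reinert (1997), it says that the zero-bias transform of $W$ is stochastically largest when $V$ is a centered exponential variable.

**Lemma 3.3.** *Let $W$ be the average of $n$ independent copies of a standardized DMRL variable with a continuous distribution. Then*
$$nE[W(W-t)_+]\le P[\Gamma_{n+1}>n(1+t)]\quad\text{for all }t.$$

**Proof.** Let $W_0=\Gamma_n/n-1$. By (3.1),
$$nE[W_0(W_0-t)_+]=E[(1+W_0)I(W_0>t)]=P[\Gamma_{n+1}>n(1+t)].\tag{3.5}$$
Define
$$\eta(t)=\tfrac12E(W-t)_+^2-\tfrac12E(W_0-t)_+^2,\qquad d(t)=E[W(W-t)_+]-E[W_0(W_0-t)_+].$$
We must show that $d\le0$. The function $\eta$ is twice continuously differentiable, and
$$d=2\eta-t\eta',\qquad d'=\eta'-t\eta''.$$
Since $W$ and $W_0$ have the same mean and variance, $\eta$ and $d$ vanish at $\pm\infty$. Subtracting (3.5) from (3.4) for $W$ gives
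$$nd\le\eta''-d'.\tag{3.6}$$

Suppose that $d$ has a positive maximum, attained at $s$. If $\eta$ is positive somewhere, then it attains its maximum, and there $\eta'=0$ and $d=2\eta$. Thus in any case
$$2\eta(t)\le d(s)\quad\text{for all }t.\tag{3.7}$$
Since $d'(s)=0$, we have $d(s)=2\eta(s)-s^2\eta''(s)$, while (3.6) gives $\eta''(s)>0$. If $s\ne0$, this contradicts (3.7). If $s=0$, then $2\eta(0)=d(0)$, so $\eta$ has a maximum at 0 by (3.7). This contradicts $\eta''(0)>0$. $\square$

## 4. Reduction of mean squared error

For $m\ge2$ and $n\ge0$ put
$$\varepsilon_{m,n}=\frac1{2m}\left(1+\sqrt{1+\frac{4mn}{m+n}}\right),\qquad \gamma_{m,n}=\frac{1-\varepsilon_{m,n}}{1+\varepsilon_{m,n}},$$
and let $\gamma_{0,n}=\gamma_{1,n}=0$. For $m\ge2$ we have $\varepsilon_{m,n}<(1+\sqrt{1+4m})/(2m)\le1$. Thus $\gamma_{m,n}>0$ for $m\ge2$, and $\gamma_{m,n}\to1$ uniformly in $n$ as $m\to\infty$.

In Sections 4.1 and 4.2 we use the notation of Section 2.2, with $V$ any standardized DMRL variable and $U$ any variable such that $U\preceq V$.

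### 4.1. Two or more survivors in the first sample

**Proposition 4.1.** *If $m\ge2$ and $n\ge1$, then $q\le(1+\varepsilon_{m,n})h\beta$.*

**Proof.** For real $z$ define
$$F(z)=P(W<z),\quad C(z)=E(z-W)_+,\quad Q(z)=E(z-W)_+^2,\quad B(z)=-nE[W(z-W)_+].$$
Then $q=EQ(Z)$ and $\beta=EB(Z)$. We have $B\ge0$ because $(z-W)_+$ is a decreasing function of $W$. Also,
$$Q=zC+B/n,\qquad B(z)=1-nE[W(W-z)_+].\tag{4.1}$$
Applying (3.4) to $W$ and letting $t\uparrow z$, we get
$$B(z)\ge E[(1+W)I(W<z)]=(1+z)F(z)-C(z).\tag{4.2}$$

We claim that
$$C^2\le B\,(Q+C/n)\quad\text{for all }z.\tag{4.3}$$
For $z\ge-1$, the Cauchy–Schwarz inequality $C^2\le FQ$, together with (4.2) and (4.1), gives
$$(1+z)C^2\le(B+C)Q=BQ+zC^2+BC/n,$$
which is (4.3). For $z<-1$, (4.1) and $Q\ge0$ give $B\ge nC$, and (4.3) again follows.

By Lemma 3.2 it suffices to prove the proposition when $mZ$ is basic. If $Z$ is a constant $z\le0$, then $Q(z)\le B(z)/n\le hB(z)$ by (4.1), and we are done. Otherwise $Z$ satisfies (3.4). Put $c=EC(Z)$. Conditioning on $W$ in (3.4) and then using (4.2), we obtain
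$$m(q-\beta/n)=mE[Z(Z-W)_+]\le E[(1+Z)F(Z)]\le\beta+c,$$
that is,
$$q\le h\beta+c/m.\tag{4.4}$$
By (4.3), the Cauchy–Schwarz inequality and (4.4),
$$c^2\le\beta(q+c/n)\le h\beta(\beta+c).$$
Hence $c\le\frac12h\beta(1+\sqrt{1+4/h})=m\varepsilon_{m,n}h\beta$. Substitution in (4.4) completes the proof. $\square$

### 4.2. One survivor in the first sample

When $m=1$, the required inequality is an equality for a common exponential distribution, whatever the value of $n$. The preceding argument loses too much to give it.

**Proposition 4.2.** *If $m=1$ and $n\ge1$, then $q\le2h\beta$. Equality holds if $U$ and $V$ are both distributed as $\xi-1$.*

**Proof.** Here $h=1+1/n$ and $Z=U_1$. In Steps 1 and 2 we suppose that $Z$ has the same distribution as $V$. We may also suppose that this distribution is continuous. Indeed, adding a small independent normal variable preserves the log-concavity of $G_V$ (Prékopa, 1973), and $q$ and $\beta$ are continuous under convergence in mean square. Put
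$$\alpha=E[Z(Z-W)_+],\qquad\text{so that}\qquad q=(\alpha-\beta)+h\beta.$$
It suffices to prove that
$$\alpha-\beta\le h^{-n}\qquad\text{and}\qquad\beta\ge h^{-(n+1)}.\tag{4.5}$$

*Step 1: the first inequality in (4.5).* The variable $\Lambda(V)$ is standard exponential. Thus Lemma 3.1(i) can be written in either of the forms
$$E[V(V-t)_+]\le E[\Lambda(V)I(V>t)],\qquad -E[V(t-V)_+]\ge E[\Lambda(V)I(V<t)].$$
Apply the first form to $Z$, with $t=W$. Apply the second to each $V_j$, with $t=nZ-\sum_{i\ne j}V_i$. Writing $\bar\Lambda=n^{-1}\sum_j\Lambda(V_j)$, we get
$$\alpha\le E[\Lambda(Z)I(Z>W)],\qquad\beta\ge E[\bar\Lambda\,I(Z>W)].$$
Therefore
$$\alpha-\beta\le E(\Lambda(Z)-\bar\Lambda)_+=Ee^{-\bar\Lambda}=h^{-n}.$$

*Step 2: the second inequality in (4.5).* For $\theta>0$ let $D_\theta=\theta(\xi-1)$, independent of the other variables, and write $G_\theta=G_{D_\theta}$. Then
$$G_\theta(t)=-t\quad(t\le-\theta),\qquad G_\theta(t)=\theta e^{-1-t/\theta}\quad(t\ge-\theta).$$
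Choose $\theta=eG_V(0)$. Since $G_V(t)\ge-t$, we have $G_V\ge G_\theta$ on $(-\infty,-\theta]$. On $[-\theta,\infty)$ the function $\log G_V-\log G_\theta$ is concave. It is nonnegative at $-\theta$ and zero at 0. Hence $G_V\ge G_\theta$ on $(-\infty,0]$ and $G_V\le G_\theta$ on $[0,\infty)$. With $B$ as in (4.1), it follows that
$$\beta=-nE[WG_V(W)]\ge-nE[WG_\theta(W)]=EB(D_\theta).$$
By Lemma 3.3,
$$\beta\ge\pi(\theta),\qquad\text{where }\pi(\theta)=P(\Gamma_{n+1}/n-1\le D_\theta).$$

We show that $\pi$ is smallest at $\theta=1$. The density $f$ of $\Gamma_{n+1}/n-1$ is proportional to $(1+z)_+^ne^{-nz}$, so $f'(z)=-nzf(z)/(1+z)$ for $z>-1$. Write $D=D_\theta$. Differentiation and (3.1) give
$$\theta\pi'(\theta)=E[Df(D)]=\theta E[(D+\theta)f'(D)].$$
The second equality says that $E[Dr(D)f(D)]=0$, where
$$r(z)=1+n\theta\,\frac{z+\theta}{z+1},\qquad z>-1.$$
Consequently
$$r(0)\,\theta\pi'(\theta)=-E[D\{r(D)-r(0)\}f(D)].$$
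Now $r(0)>0$, and $r$ is increasing if $\theta<1$ and decreasing if $\theta>1$. Thus $\pi'\le0$ on $(0,1)$ and $\pi'\ge0$ on $(1,\infty)$. Hence
$$\beta\ge\pi(1)=P(\Gamma_{n+1}\le n\xi)=h^{-(n+1)}.$$
If $V$ is distributed as $\xi-1$, every inequality used to obtain (4.5) is an equality.

*Step 3: general $Z\preceq V$.* We have
$$\tfrac12(q-2h\beta)=E\left[\int_W^\infty G_Z(t)\,dt+(n+1)WG_Z(W)\right].\tag{4.6}$$
For $-\infty<s\le\infty$ let
$$\Phi(s)=E\left[\left\{\int_W^sG_V(t)\,dt+(n+1)WG_V(W)\right\}I(W<s)\right].$$
If $W<s\le0$, the integral is at most $|W|G_V(W)$. Thus $\Phi(s)\le0$ for $s\le0$. On $[0,\infty]$ the function $\Phi$ is increasing, and $\Phi(\infty)\le0$ by Steps 1 and 2. So $\Phi\le0$ everywhere.

By (a), there is a random variable $\zeta$ with values in $(-\infty,\infty]$ such that $G_Z(t)=G_V(t)P(\zeta>t)$ for all $t$. By Fubini's theorem the right side of (4.6) equals $E\Phi(\zeta)$, which is nonpositive. $\square$

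### 4.3. The larger MRLF

**Theorem 4.3.** *Assume that, on $[x,\infty)$, $M_1\le M_2$ and $M_2$ is decreasing. Then, for all $n_1,n_2\ge1$,*
$$\Delta_2(x)\ \ge\ E\left[\gamma_{L_1,L_2}\{M_2^*(x)-\hat M_2(x)\}^2\right]\ \ge\ 0.\tag{4.7}$$
*In particular, $\Delta_2(x)>0$ whenever $P[L_1\ge2,\ \hat M_1(x)>\hat M_2(x)]>0$.*

**Proof.** Put $\mu=M_2(x)$. If $\mu=0$, neither sample has survivors and there is nothing to prove. Suppose that $\mu>0$. We prove (4.7) conditionally on $L_1=m$ and $L_2=n$. If $m=0$, the two estimators coincide.

Let $m,n\ge1$. If the residual life of $Y$ is the constant $\mu$, then that of $X$ is at most $\mu$, and the estimators again coincide. Otherwise Section 2.2 applies. Propositions 4.1 and 4.2 give $2h\beta-q\ge\gamma_{m,n}q$, and the assertion follows from (2.3).

Finally, let $m\ge1$ and $n=0$. Then $\hat M_2(x)=0$, and $M_2^*(x)$ is the average $\bar R$ of the residual lives $R_1,\dots,R_m$ in the first sample. Since $M_1\le\mu$ on $[x,\infty)$, (2.2) gives $ER_i^2\le2\mu ER_i$. Also, $ER_iR_j\le\mu ER_i$ for $i\ne j$. Hence $E\bar R^2\le(1+1/m)\mu E\bar R$, and the conditional gain is
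$$2\mu E\bar R-E\bar R^2\ge\frac{m-1}{m+1}E\bar R^2=\gamma_{m,0}E\bar R^2.\qquad\square$$

**Remarks.** The gain is strictly positive if $n_1\ge2$, $S_1(x)>0$ and $S_2(x)<1$, since $L_1\ge2$ and $L_2=0$ can then occur together. For a common exponential distribution and $n_1=1$, the proof gives $\Delta_2(x)=0$ for all $x$ and $n_2$.

The first sample need not be identically distributed. If its members are independent and each has an MRLF below $M_2$, the same proof applies after conditioning on the set of survivors. The data may therefore come from several shorter-lived populations.

### 4.4. The smaller MRLF

The propositions hold for variables on the whole line, so they can be applied to reflected lifetimes. The hypotheses then concern lower tails. The following form is convenient; it may be compared with the results of Hamura and Kubokawa (2022) for means.

**Theorem 4.4.** *Assume that $X$ has finite variance, and that $X$ and $Y$ have densities $f_1$ and $f_2$ with*
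$$f_1(s)f_2(t)\ge f_1(t)f_2(s)\quad\text{for }x<s<t.$$
*Assume also that $f_1$ is either log-concave or decreasing on $(x,\infty)$. Then, for all $n_1,n_2\ge1$,*
$$\Delta_1(x)\ge E\left[\gamma_{L_2,L_1}\{M_1^*(x)-\hat M_1(x)\}^2\right]\ge0.$$

**Proof.** If $L_1L_2=0$, the estimators coincide. Otherwise let $X'$ and $Y'$ be the residual lives at age $x$. Under either assumption on $f_1$, the distribution function of $X'$ is log-concave. So is its integral $t\mapsto E(t-X')_+=G_{-X'}(-t)$ (Prékopa, 1973). Thus $-X'$ is DMRL.

The variable $-Y'$ is smaller than $-X'$ in the likelihood ratio order, and hence $-Y'\preceq-X'$ (Shaked and Shanthikumar, 2007, Theorems 1.C.1 and 2.A.1). Since $-M_1^*=(-\hat M_1)\vee(-\hat M)$, the result follows from (2.3) and Propositions 4.1 and 4.2, with the two samples interchanged. $\square$

In particular, for two log-concave densities in likelihood ratio order, both restricted estimators are at least as good as the empirical ones at every age and for all sample sizes. This covers the uniform and exponential designs tabulated by Hu et al. (2002). Theorem 4.4 also covers $M_1^*$ in their remaining design, $M_1(x)=M_2(x)=0.5x+1$.

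### 4.5. An example

Let $X$ and $Y$ have a common nondegenerate DMRL distribution on $(0,\infty)$. Take $x=0$ and $n_1=n_2=n$. Then $q=1/n$ by symmetry, and (4.7) gives
$$\frac{\mathrm{MSE}(\hat M_2(0))}{\mathrm{MSE}(M_2^*(0))}\ge\frac1{1-\gamma_{n,n}/4}.$$
This bound is about 1.164 for $n=10$, and it tends to $4/3$ as $n\to\infty$.

By (2.3), the exact ratio is obtained on replacing $\gamma_{n,n}$ by $4\beta-1$. For the exponential distribution, (3.5) gives $2\beta=1-\binom{2n}n4^{-n}$, so the exact ratio for $n=10$ is about 1.193. Hu et al. report 1.196 at the earliest age in their Table 1. In this example $4\beta-1\to1$, so the limiting value 1 of $\gamma_{m,n}$ in (4.7) cannot be increased.

## 5. The role of the assumptions

### 5.1. Increasing MRLFs

**Theorem 5.1.** *Assume that $X$ and $Y$ have the same continuous distribution, with finite variance and an MRLF $M$ that is monotone on $[0,\infty)$. Then $\Delta_2(x)\ge0$ for all $x$, $n_1$ and $n_2$ if and only if $M$ is decreasing.*

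**Proof.** One direction is Theorem 4.3. For the other, suppose that $M$ is increasing and not constant, and take $x=0$ and $n_1=n_2=1$. We use the notation of Lemma 3.1 for the standardized lifetime $V$.

The identities (3.2) still hold. The first shows that $\Lambda$ is strictly increasing on the half-line corresponding to ages $x\ge0$. On this half-line (2.2) gives $v\ge M_V^2$, and hence $v\ge1$. Also, $M_V(t)\psi(t)\ge\int_{-\infty}^tM_V^2\,d\Lambda$, with strict inequality for large $t$. Thus the inequality of Lemma 3.1(i) is reversed, strictly so for large $t$. It follows that
$$E[Z(Z-W)_+]>E[(1+\xi)e^{-\xi}]=\tfrac34.$$
By symmetry $q=1$, so $\beta=q-E[Z(Z-W)_+]<\frac14$. Since $h=2$, the gain (2.3) is negative. $\square$

The failure is not confined to small samples. Consider the Pareto distributions
$$S_i(x)=(1+ax/b_i)^{-\lambda},\qquad\lambda=1+1/a,\quad 0<a<1,\quad0<b_1\le b_2.$$
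They have finite variances, and $M_i(x)=ax+b_i$. The choice $a=0.5$, $b_1=b_2=1$ is the one tabulated by Hu et al.

**Theorem 5.2.** *For these distributions the following hold.*

(i) *If $b_1=b_2$, then for any $n_1$ and $n_2$ we have $\Delta_2(x)<0$ for all sufficiently large $x$.*

(ii) *If $b_1<b_2$ and $n_1=n_2=n$, then $\Delta_2(0)<0$ for all sufficiently large $n$.*

**Proof.** (i) The residual life at age $x$, divided by $M_2(x)$, has a distribution that does not depend on $x$. Its mean is 1 and its variance is $(1+a)/(1-a)$. Hence the conditional gain given $L_1=m$ and $L_2=n$ has the form $g_{m,n}M_2(x)^2$, where $g_{0,n}=0$ and $g_{1,0}=-2a/(1-a)$. Since $P(L_1+L_2\ge2)=O(S_1(x)^2)$,
$$\frac{\Delta_2(x)}{M_2(x)^2}=-\frac{2a}{1-a}\,n_1S_1(x)+O(S_1(x)^2)\quad\text{as }x\to\infty.$$

(ii) Let $\bar X$ and $\bar Y$ be the sample means, and let $D=\bar X-\bar Y$. Then
$$-\Delta_2(0)=\tfrac14ED_+^2+E[(\bar Y-b_2)D_+].$$
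By the Cauchy–Schwarz inequality it suffices to show that $E[(\bar Y-b_2)^2I(D>0)]=o(ED_+^2)$.

For each fixed $c>0$ we have $P(\bar X>b_1+c)\sim nS_1(nc)$ (Nagaev, 1979, Theorem 1.9), which is of exact order $n^{1-\lambda}$. Thus
$$ED_+^2\ge P(\bar X>b_2+2)\,P(\bar Y<b_2+1)$$
is at least of that order. Put $\delta=(b_2-b_1)/2$. If $D>0$, then $\bar X>b_1+\delta$ or $\bar Y<b_2-\delta$. Hence
$$E[(\bar Y-b_2)^2I(D>0)]\le\frac{\operatorname{Var}Y}n\,P(\bar X>b_1+\delta)+b_2^2\,P(\bar Y<b_2-\delta).$$
The last probability is exponentially small because $Y\ge0$. The right side is therefore $O(n^{-\lambda})$. $\square$

### 5.2. The smaller MRLF under the ordering alone

The likelihood ratio ordering in Theorem 4.4 cannot be replaced by $M_1\le M_2$. Let $Y$ be standard exponential, and let $X$ be uniform on $[1-\delta,1+\delta]$, where $0<\delta<1$. Both densities are log-concave, both MRLFs are decreasing, and $M_1\le1=M_2$. As $\delta\to0$ with the sample sizes fixed,
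$$\mathrm{MSE}(\hat M_1(0))=\frac{\delta^2}{3n_1}\to0,\qquad \mathrm{MSE}(M_1^*(0))\to\Big(\frac{n_2}{n_1+n_2}\Big)^2E(1-\bar Y)_+^2>0.$$
So pooling can multiply the MSE for the smaller MRLF by an arbitrarily large factor.

### 5.3. Other estimators

One might hope to remove the DMRL assumption by using a different estimator. The next result rules this out at age 0 for positive lifetimes. The last part of its proof is the stepwise Bayes argument used by Meeden et al. (1985).

**Theorem 5.3.** *Fix $x$, $n_1$ and $n_2$. Suppose that an estimator $\tilde M$ of $M_2(x)$ has MSE no larger than that of $\hat M_2(x)$ for all finitely supported pairs of distributions with $M_1\le M_2$. Then $\tilde M=\hat M_2(x)$ whenever all the observations exceed $x$.*

**Proof.** Suppose not, and let $A=\{a_1<\dots<a_r\}\subset(x,\infty)$ contain all the observations of a sample on which the estimators differ. Let $P(Y=a_j)=p_j>0$, and let $P(X=a_j)$ be proportional to $\delta^j$. For small $\delta$ these distributions are in likelihood ratio order, so $M_1\le M_2$.

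Consider the first samples $\mathbf u\in A^{n_1}$ for which $\tilde M(\mathbf u,\mathbf y)\ne\hat M_2(x)$ for some $\mathbf y\in A^{n_2}$. Let $K$ consist of those whose probability has the lowest order in $\delta$. Divide the difference of the MSEs by this probability and let $\delta\to0$. We obtain
$$\sum_{\mathbf u\in K}\ \sum_{\mathbf y\in A^{n_2}}P_p(\mathbf y)\Big\{[\tilde M(\mathbf u,\mathbf y)-M_2(x)]^2-[\hat M_2(x)-M_2(x)]^2\Big\}\le0,\tag{5.1}$$
where $M_2(x)=\sum_jp_j(a_j-x)$. By continuity, (5.1) also holds when some $p_j$ vanish.

Let $A'\subset A$ be a minimal set such that the estimators differ for some $\mathbf u\in K$ and some $\mathbf y\in(A')^{n_2}$. For $p$ supported on $A'$, only samples $\mathbf y$ containing every point of $A'$ contribute to (5.1). Integrate (5.1) over such $p$ with weight $\prod_{a_j\in A'}p_j^{-1}$, or simply evaluate it if $A'$ is a single point. Each contributing $\mathbf y$ gives a proper Dirichlet distribution, under which $M_2(x)$ has mean $\hat M_2(x)$. Its term thus becomes a positive multiple of $[\tilde M(\mathbf u,\mathbf y)-\hat M_2(x)]^2$. The sum is positive, a contradiction. $\square$

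## 6. Concluding remarks

We have shown that the gain in MSE seen by Hu et al. (2002) for the larger of two ordered MRLFs is a finite-sample consequence of aging. If that MRLF is decreasing, pooling with a population whose MRLF lies below it never increases the MSE, at any age or sample size. The exponential distribution lies on the boundary, and for Pareto distributions pooling can do harm even in large samples. For the smaller MRLF the ordering alone gives no such protection, but likelihood ratio ordering does under the density and moment conditions of Theorem 4.4.

Our proofs use the fact that, given the numbers of survivors, the estimators are built from averages of independent residual lives. They do not cover randomly censored data or the isotonic regression of three or more ordered MRLFs, and we leave both problems open.

## References

Arcones, M.A., Samaniego, F.J., 2000. On the asymptotic distribution theory of a class of consistent estimators of a distribution satisfying a uniform stochastic ordering constraint. Ann. Statist. 28, 116–150.

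Ebrahimi, N., 1993. Estimation of two ordered mean residual life functions. Biometrics 49, 409–417.

El Barmi, H., Mukerjee, H., 2005. Inferences under a stochastic ordering constraint: the k-sample case. J. Amer. Statist. Assoc. 100, 252–261.

Garg, N., Misra, N., 2022. Some unified results on isotonic regression estimators of order restricted parameters of a general bivariate location/scale model. arXiv:2207.00771.

Goldstein, L., Reinert, G., 1997. Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. 7, 935–952.

Gupta, R.C., 1987. On the monotonic properties of the residual variance and their applications in reliability. J. Statist. Plann. Inference 16, 329–335.

Hall, W.J., Wellner, J.A., 1981. Mean residual life. In: Csörgő, M., Dawson, D.A., Rao, J.N.K., Saleh, A.K.Md.E. (Eds.), Statistics and Related Topics. North-Holland, Amsterdam, pp. 169–184.

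Hamura, Y., Kubokawa, T., 2022. Robustness of a truncated estimator for the smaller of two ordered means. Statist. Papers, doi:10.1007/s00362-022-01371-3.

Hu, X., Kochar, S.C., Mukerjee, H., Samaniego, F.J., 2002. Estimation of two ordered mean residual life functions. J. Statist. Plann. Inference 107, 321–341.

Hudson, H.M., 1978. A natural identity for exponential families with applications in multiparameter estimation. Ann. Statist. 6, 473–484.

Hwang, J.T.G., Peddada, S.D., 1994. Confidence interval estimation subject to order restrictions. Ann. Statist. 22, 67–93.

Kaur, A., Singh, H., 1991. On the estimation of ordered means of two exponential populations. Ann. Inst. Statist. Math. 43, 347–356.

Kelly, R.E., 1989. Stochastic reduction of loss in estimating normal means by isotonic regression. Ann. Statist. 17, 937–940.

Lee, C.I.C., 1981. The quadratic loss of isotonic regression under normality. Ann. Statist. 9, 686–688.

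Meeden, G., Ghosh, M., Vardeman, S., 1985. Some admissible nonparametric and related finite population sampling estimators. Ann. Statist. 13, 811–817.

Nagaev, S.V., 1979. Large deviations of sums of independent random variables. Ann. Probab. 7, 745–789.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Shaked, M., Shanthikumar, J.G., 2007. Stochastic Orders. Springer, New York.

Yang, G.L., 1978. Estimation of a biometric function. Ann. Statist. 6, 112–116.
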